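# DiluteSGD: Paying for Compression in Average Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

CocktailSGD compresses communication in both directions about a hundredfold, and in experiments it needs almost no extra iterations. Its convergence theorem predicts a large slowdown. So does the best published rate for δ-contractive compressors, which contains the term $LF/(\delta T)$. *Must the compression ratio multiply the largest curvature $L$?* We show that it need only multiply the average curvature $M=\sup_x \operatorname{tr}\nabla^2 f(x)/d$. For the CocktailSGD compressor, and for every deterministic contractive compressor, our method DiluteSGD converges on smooth non-convex objectives at the rate

$$O\Big(\sigma\sqrt{\tfrac{LF}{NT}}\Big)+\tilde O\Big(\big(L+\tfrac M\delta\big)\tfrac FT\Big).$$

When $M\le\delta L$, the compression overhead falls from $1/\delta$ to $\log(1/\delta)$. For at most $\delta d$ workers with identically distributed data, it falls to a constant. We also prove that the term $MF/(\delta T)$ is necessary, and that zero-respecting methods such as CocktailSGD and NEOLITHIC cannot attain this rate.

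## 1. Introduction

Training a large model over a slow network requires heavy compression of both uploads and broadcasts. Wang et al. (2023) combined random sparsification, top-K sparsification and quantization in CocktailSGD, and reported 117× compression with little effect on convergence. Write $\delta=1-\omega^2$ for the contraction parameter of the compressor. For $N$ workers and $T$ iterations, their Theorem 3.5 bounds the mean squared gradient norm by

$$O\Big(\frac1{\sqrt{NT}}+\frac1{\delta^{4/3}T^{2/3}}+\frac1{\delta^2T}\Big).$$

(Their statement prints $T^2$ in the last term, while their derivation gives $T$.) NEOLITHIC (Huang et al., 2022) reduces the compression terms to $\tilde O(LF/(\delta T))$, where $F$ is the initial optimality gap. It comes with a matching lower bound for zero-respecting algorithms.

These bounds charge for compression as if every direction had curvature $L$. Measured Hessians of neural networks have a few large eigenvalues and a bulk near zero (Ghorbani et al., 2019). We exploit this through three observations.

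1. **Sketching** the gradient onto $k$ Gaussian directions adds noise that is isotropic outside a small subspace. The trace of the Hessian controls its cost.
2. **Diluting** a $k$-dimensional vector, by embedding it at random in $\mathbb R^d$ before compression, lets the receiver discard most of the compression error.
3. **Anchoring** each worker to a rough copy of its gradient removes the effect of heterogeneous data at logarithmic cost.

**(Contribution 1)** We combine these steps in DiluteSGD, which uses the compressor as a black box within the per-iteration budget of CocktailSGD.

**(Contribution 2)** We prove a rate in which $LF/(\delta T)$ is multiplied by $\mu\ln(e/\mu)\le1$. For the compressors above, $\mu$ is of order $M/L+\delta$. No new condition on the objective is needed, since $M=L$ is always valid.

**(Contribution 3)** We show that the remaining dependence on $M/\delta$ is unavoidable. We also show that no sharper analysis of CocktailSGD or NEOLITHIC can give the same improvement.

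## 2. The DiluteSGD Framework

**Problem Formulation.** Worker $i\in\{1,\dots,N\}$ can sample gradients of $f_i:\mathbb R^d\to\mathbb R$, where $d\ge2$. We seek a near-stationary point of $f=\frac1N\sum_i f_i$, and we set $F=f(x_0)-\inf f<\infty$. A bar denotes an average over workers.

In one *iteration*, each worker may compute one stochastic gradient and upload one compressed vector, and the server may broadcast one compressed vector. As in CocktailSGD, messages do not use the gradient of the current iteration, and all nodes share a random seed.

### 2.1. Existing Guarantees under Communication Compression

The table lists the terms that each bound adds to $\sigma\sqrt{LF/(NT)}$. Constants other than δ are suppressed in the $T^{-2/3}$ terms.

| Method | Broadcast | Additional terms |
|---|---|---|
| CocktailSGD (Wang et al., 2023) | compressed | $\delta^{-4/3}T^{-2/3}+LF/(\delta^2T)$ |
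| EControl (Gao et al., 2023) | exact | $\delta^{-4/3}T^{-2/3}+LF/(\delta T)$ |
| LIEC-SGD (Cheng et al., 2024) | periodically exact | $\delta^{-2/3}T^{-2/3}+LF/(\delta T)$ |
| NEOLITHIC (Huang et al., 2022) | compressed | $\tilde O(LF/(\delta T))$ |
| **DiluteSGD** (Corollary 3.8) | compressed | $\tilde O(LF/T+MF/(\delta T))$ |

### 2.2. The DiluteSGD Algorithm

Algorithm 1 exchanges $k$-dimensional sketches through a routine $\mathsf{Send}$, which uses $R$ compressed messages. The server knows each anchor $h^i$, because the anchor is a sum of uploaded messages.

> **Algorithm 1: DiluteSGD**
>
> **Input:** $x_0$, budget $T$, sketch size $k$, phase length $R$, learning rate γ. Set $J=\lfloor T/(12R)\rfloor$. If $J=0$, return $x_0$.
>
> **Warm-up.** Worker $i$ averages $R$ stochastic gradients at $x_0$ to get $g^i_{-1}$. Starting from $h^i=0$, it repeats $h^i\leftarrow h^i+\mathcal C[g^i_{-1}-h^i]$ for $\lceil T/2\rceil$ iterations and uploads each increment. The result is $h_0^i$.
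>
> **For** $t=0,\dots,J-1$:
> 1. *Compute.* Worker $i$ averages $R$ stochastic gradients at $x_t$ to get $g_t^i$. All nodes draw the same fresh standard Gaussian matrix $G_t\in\mathbb R^{d\times k}$.
> 2. *Upload.* $y_t^i\leftarrow\mathsf{Send}\big(G_t^\top(g_t^i-h_t^i)\big)$.
> 3. *Broadcast.* $w_t\leftarrow\mathsf{Send}\big(G_t^\top\bar h_t+\bar y_t\big)$. Meanwhile, worker $i$ repeats $h^i\leftarrow h^i+\mathcal C[g_t^i-h^i]$ for $R$ iterations and uploads each increment. The result is $h^i_{t+1}$.
> 4. *Update.* All nodes set $x_{t+1}=x_t-\frac\gamma kG_tw_t$.
>
> **Output:** $\hat x$, drawn uniformly from $x_0,\dots,x_{J-1}$.

When $J\ge1$, the method uses $R+\lceil T/2\rceil+3RJ\le T$ iterations.

### 2.3. Design the Link

We take $\mathcal C$ to be positively homogeneous, as the usual sparsifiers and QSGD are. Any other compressor can be replaced by $x\mapsto\|x\|\,\mathcal C[x/\|x\|]$. This keeps δ and adds one scalar to each message.

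For $u$ uniform on the unit sphere of $\mathbb R^d$, define

$$\alpha=\mathbb E\langle u,\mathcal C[u]\rangle,\qquad \rho=\frac{\mathbb E\langle u,\mathcal C[u]\rangle^2}{\alpha^2}.$$

Both numbers depend only on the compressor. The ratio ρ measures how much the transmitted share of the signal varies between messages. Lemma A.1 shows that $\alpha>0$ and $1\le\rho\le1/\delta$.

> **Algorithm 2: $\mathsf{Send}(v)$** for $v\in\mathbb R^k$, with parameters $Q$ and $R$
>
> The sender sets $r\leftarrow v$. Repeat $R$ times:
> 1. Both ends draw a fresh, uniformly random $V\in\mathbb R^{d\times k}$ with orthonormal columns.
> 2. The sender transmits $c=\mathcal C[Vr]$.
> 3. Both ends compute $p=V^\top c/(\alpha Q)$, and the sender sets $r\leftarrow r-p$.
>
> **Output:** the sum of the vectors $p$, divided by $1-(1-1/Q)^R$.

Different senders use independent matrices $V$. Multiplying by $V^\top$ preserves the signal. In mean square, it keeps at most a $k/d$ share of the error orthogonal to the signal.

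## 3. Theoretical Analysis

We use the four assumptions of Wang et al. (2023). The third is needed only in part (b) of the theorem.

**Assumption 3.1. (Smoothness)** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.2. (Data Sampling)** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3.3. (Data Heterogeneity)** For all $x$, $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$.

**Assumption 3.4. (Compression Error)** Each call to $\mathcal C$ uses fresh independent randomness. For some $\delta\in(0,1]$ and all $x$, $\mathbb E\|\mathcal C[x]-x\|^2\le(1-\delta)\|x\|^2$.

Let $\varsigma_0^2$ denote the left side of Assumption 3.3 at the single point $x_0$. Under Assumption 3.1 the Hessian exists almost everywhere.

**Definition 3.5. (Average Curvature)** $M\in[0,L]$ is any number such that $\operatorname{tr}\nabla^2f(x)\le dM$ for almost every $x$.

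This bound is one-sided and concerns only $f$. The eigenvectors of the Hessian may change arbitrarily with $x$, and each $f_i$ may be strongly curved in every direction.

**Theorem 3.6.** *Let Assumptions 3.1, 3.2 and 3.4 hold, and set*

$$\mu=\min\Big\{1,\ \frac ML+\rho\delta+\frac1d\Big\},\quad k=\lfloor\mu d\rfloor,\quad Q=\frac{2\mu}\delta,\quad \gamma=\min\Big\{\frac1{140L},\sqrt{\frac{NRF}{LJ\sigma^2}}\Big\}.$$

*(a) With $R=\lceil Q\ln(128/\mu^4)\rceil$, Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(\hat x)\|^2\le O\Big(\sigma\sqrt{\frac{LF}{NT}}+\mu\ln\frac e\mu\cdot\frac{LF+e^{-\delta T/2}\varsigma_0^2}{\delta T}\Big).$$

*(b) Suppose also that Assumption 3.3 holds and $N\le k$. Let $z=\delta T\varsigma^2/(\mu NLF)$. With all anchors held at zero and $R=\lceil Q\ln(2+z)\rceil$,*

$$\mathbb E\|\nabla f(\hat x)\|^2\le O\Big(\sigma\sqrt{\frac{LF}{NT}}+\mu\ln(2+z)\cdot\frac{LF}{\delta T}\Big).$$

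*All hidden constants are absolute.*

**Remark I: Linear Speed Up.** The first term is that of uncompressed parallel SGD. The term in $\varsigma_0$ is absorbed once $T\ge\frac2\delta\ln(1+\varsigma_0^2/(LF))$. Beyond that point, for fixed $\sigma,L,F$, linear speed-up needs $T\gtrsim N(\mu/\delta)^2\ln^2(e/\mu)$. The corresponding thresholds are $N^3/\delta^8$ for CocktailSGD and $\tilde O(N/\delta^2)$ for NEOLITHIC.

**Remark II: Comparison to Previous Bounds.** We have $\mu\ln(e/\mu)\le1$. Hence, once the term in $\varsigma_0$ is absorbed, part (a) is at least as good as every bound in Section 2.1, for every objective and compressor. It is better by an unbounded factor as $\mu\to0$. The lower bound of Huang et al. (2022) does not apply, because dense random embeddings are not zero-respecting.

**Remark III: A Closer Look at ρ.** A compressor that sends everything with probability δ, and nothing otherwise, has $\rho=1/\delta$. It gains nothing from the theorem. The compressors used in practice lie at the other extreme.

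**Lemma 3.7.** *(i) Consider the CocktailSGD compressor. It keeps each coordinate with probability $p\ge1/d$, takes the top $K$ of those kept, and optionally applies QSGD quantization (Alistarh et al., 2017). Under any constant rescaling, it has*

$$\rho\le\frac54\Big(1+\frac8{\min\{K,pd\}}\Big)\le12.$$

*(ii) Every deterministic compressor satisfying Assumption 3.4 can be rescaled, using one scalar per message, into a homogeneous compressor with the same δ and with $\rho=1$.*

Substituting these values of ρ in Theorem 3.6 gives the following.

**Corollary 3.8.** *Take a compressor from Lemma 3.7 with $\delta\ge1/d$, under Assumptions 3.1, 3.2 and 3.4. For $T\ge\frac2\delta\ln(1+\varsigma_0^2/(LF))$,*

$$\mathbb E\|\nabla f(\hat x)\|^2\le O\Big(\sigma\sqrt{\frac{LF}{NT}}+\Big(L+\frac M\delta\Big)\frac FT\ln\frac e\delta\Big).$$

*If $\varsigma=0$ and $N\le\delta d$, the variant in part (b) attains this bound for all $T$, without the logarithm.*

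In the second case, if $M\le\delta L$, compression in both directions costs only a constant factor relative to the rate of uncompressed SGD. For top-K, where $\delta=K/d$, the quantity $M/\delta$ is the bound on the Hessian trace divided by $K$. It has no explicit dependence on $d$.

## 4. Lower Bounds

Start at $x_0=0$. Call an algorithm *zero-respecting* if each node's queries, messages and output use only coordinates that were nonzero in some gradient or message it has received. With a sparsifying compressor, all the earlier methods in Section 2.1 have this property.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following hold for all $N\ge2$, $F>0$, $\delta\in(0,1]$ and $T\ge1/\delta$, even with exact gradients.*

*(a) Let $0<M\le L$, and let $d$ be large enough in terms of $N$ and $T$. Take any randomized algorithm with unrestricted uploads whose server broadcasts one of at most $2^{\delta d}$ messages per iteration. On some $L$-smooth problem with gap at most $F$ and average curvature at most $M$, it has*

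$$\mathbb E\|\nabla f(\hat x)\|^2\ge \frac{cMF}{\delta T}.$$

*(b) Let $d\ge18T$, and let $\mathcal C$ keep each coordinate independently with probability δ. There is an $L$-smooth problem with gap at most $F$, $M\le\delta L$ and $\varsigma_0^2=O(LF)$ on which every zero-respecting algorithm that compresses its broadcasts with $\mathcal C$ has*

$$\mathbb E\|\nabla f(\hat x)\|^2\ge \frac{cLF}{\delta T}.$$

On the problem in (b), with the same compressor, Theorem 3.6(a) gives $O(LF\ln(e/\delta)/T)$. DiluteSGD is therefore provably faster there than CocktailSGD and NEOLITHIC, however they are tuned.

The budget in (a) corresponds to contraction of order δ. To see this, rotate $x$ using the shared seed, and send $\|x\|$ and the signs of $K$ coordinates. Decode each sign with magnitude $\beta\|x\|$, where $\beta=\mathbb E|u_1|\ge\sqrt{2/(\pi d)}$, and rotate back. This compressor has contraction $K\beta^2\ge2K/(\pi d)$ and $\rho\le1/(d\beta^2)\le\pi/2$. Counting the norm as one machine word, as is customary, the term $MF/(\delta T)$ in Corollary 3.8 is tight up to the logarithm.

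## 5. Related Work

**Error Compensation** in both directions was analysed by Tang et al. (2019). Fatkhullin et al. (2023) and Gao et al. (2023) removed heterogeneity assumptions when the broadcast is exact. The repeated compression of residuals in Algorithm 2 comes from NEOLITHIC (Huang et al., 2022; He et al., 2023). Our anchors follow the EF21 update (Richtárik et al., 2021), and subtracting them before an unbiased transmission follows DIANA (Mishchenko et al., 2019). Richtárik et al. (2023) obtain gains for top-K from a different kind of structure, rare features. Begunov and Tyurin (2026) study how bidirectional compression scales with the number of workers.

**Sketching** is the closest line of work. The shared Gaussian sketch, and the idea that the Hessian trace should set its size, are due to CORE (Yue et al., 2023). Malladi et al. (2023) use a similar effective-rank argument for zeroth-order fine-tuning. To our knowledge, these analyses treat the sketch coordinates as exact, and assume a matrix dominating the Hessian or a Lipschitz Hessian. Lemma A.2 needs only a pointwise trace bound. Theorem 3.6 also passes every message through a given biased compressor, with noisy and heterogeneous gradients.

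**Random Embeddings** have long been combined with quantization. Redundant expansions reduce quantization error (Goyal et al., 1998). Suresh et al. (2017) and Vargaftik et al. (2021) use random rotations for mean estimation. The rescaling in Lemma 3.7(ii) and the sign compressor in Section 4 follow the latter paper.

**Lower Bounds** by randomly rotated chains follow Carmon et al. (2020), and alternating the links between workers follows Arjevani and Shamir (2015). Theorem 4.1(b) adapts the argument of Huang et al. (2022).

## 6. Conclusion

With the compressor of CocktailSGD, the compression ratio need only multiply the average curvature of the objective. Reaching this rate requires a change of algorithm, as Theorem 4.1(b) shows.

Our bounds count gradients and messages. They do not count the cost of applying dense random matrices, and we have not analysed fast structured substitutes. The parameters also require an upper bound on $M$. Whether the factor $\ln(e/\mu)$ is necessary for heterogeneous data remains open.

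## References

Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

Begunov, G. and Tyurin, A. Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits. arXiv:2605.07795, 2026.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Cheng, Y., et al. Communication-efficient distributed learning with local immediate error compensation. arXiv:2402.11857, 2024.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

Fatkhullin, I., Tyurin, A., and Richtárik, P. Momentum provably improves error feedback! NeurIPS, 2023.

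Gao, Y., Islamov, R., and Stich, S. EControl: Fast distributed optimization with compression and error control. arXiv:2311.05645, 2023.

Ghorbani, B., Krishnan, S., and Xiao, Y. An investigation into neural net optimization via Hessian eigenvalue density. ICML, 2019.

Goyal, V., Vetterli, M., and Thao, N. Quantized overcomplete expansions in $\mathbb R^N$. *IEEE Transactions on Information Theory*, 1998.

He, Y., Huang, X., Chen, Y., Yin, W., and Yuan, K. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.

Huang, X., Chen, Y., Yin, W., and Yuan, K. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

Malladi, S., et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

Mishchenko, K., Gorbunov, E., Takáč, M., and Richtárik, P. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.

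Richtárik, P., Sokolov, I., and Fatkhullin, I. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.

Richtárik, P., Gasanov, E., and Burlachenko, K. Error feedback shines when features are rare. arXiv:2305.15264, 2023.

Suresh, A. T., Yu, F., Kumar, S., and McMahan, H. B. Distributed mean estimation with limited communication. ICML, 2017.

Tang, H., Yu, C., Lian, X., Zhang, T., and Liu, J. DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. ICML, 2019.

Vargaftik, S., et al. DRIVE: One-bit distributed mean estimation. NeurIPS, 2021.

Wang, J., Lu, Y., Yuan, B., Chen, B., Liang, P., De Sa, C., Ré, C., and Zhang, C. CocktailSGD: Fine-tuning foundation models over 500Mbps networks. ICML, 2023.

Yue, P., et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

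## A. Theoretical Analysis

### A.1. Proof to Theorem 3.6

Smoothness gives $\|\nabla f(x_0)\|^2\le2LF$. If $J=0$, then $T<12R$, so this is $O(RLF/T)$ and both claims hold. Assume from now on that $J\ge1$, so $J\ge T/(24R)$. All second moments below are finite, by induction on $t$.

Since $\mu\ge\max\{M/L,\rho\delta,1/d\}$,

$$\frac{\mu d}2\le k\le\mu d,\qquad \frac{dM}k\le2L,\qquad \rho+\frac k{\delta d}\le Q,\qquad Q\ge2.$$

By Lemma A.1, $\mathsf{Send}$ is unbiased with relative variance at most η. Here $\eta\le\mu^4/64$ in part (a), and $\eta\le1/(1+z)$ in part (b).

Fix $t$, and condition on the past and on the gradients $g_t^i$. Drop the index $t$, and write $a_i=g^i-h^i$ and $\xi=w-G^\top\bar g$.

Given $G$, the upload errors are independent and centred. The server's input to $\mathsf{Send}$ thus has mean $G^\top\bar g$ and variance at most $D=\frac\eta{N^2}\sum_i\|G^\top a_i\|^2$. The broadcast adds variance at most $\eta(\|G^\top\bar g\|^2+D)$. Since $\eta\le1$,

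$$\mathbb E[\xi\mid G]=0,\qquad \mathbb E[\|\xi\|^2\mid G]\le\eta\|G^\top\bar g\|^2+\frac{2\eta}{N^2}\sum_i\|G^\top a_i\|^2.\tag{1}$$

**Part (a).** Let $v=GG^\top\bar g/k$. Apply Lemma A.2 to the vector $G^\top\bar g$, with $S=\operatorname{span}\{\bar g\}$. We have $\mathbb E\|P_SGG^\top\bar g\|^2=k(k+2)\|\bar g\|^2$ and $\mathbb E\|G^\top\bar g\|^2=k\|\bar g\|^2$. Also $L(k+2)/k+(dM+L)/k\le6L$. Therefore

$$\mathbb Ef(x-\gamma v)\le f(x)-\gamma\langle\nabla f(x),\bar g\rangle+3L\gamma^2\|\bar g\|^2.\tag{2}$$

Lemma A.3 and (1) give

$$\mathbb E\|v\|^2\le\frac6\mu\|\bar g\|^2,\qquad \mathbb E\Big\|\frac{G\xi}k\Big\|^2\le\frac{32d\eta}k\Big(\|\bar g\|^2+\frac2{N^2}\sum_i\|a_i\|^2\Big),\tag{3}$$

and $32d\eta/k\le\mu^3$.

Now take total expectations, and define

$$A_t^2=\frac1N\sum_i\mathbb E\|g_t^i-h_t^i\|^2,\quad B_t^2=\mathbb E\|\bar g_t\|^2,\quad X_t^2=\mathbb E\|x_{t+1}-x_t\|^2,\quad Y_t^2=\mathbb E\|\nabla f(x_t)\|^2.$$

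The update is $x_{t+1}=x_t-\gamma v-\gamma G\xi/k$, and its last term is centred given $G$. By smoothness, that term raises the expected objective by at most $\frac{L\gamma^2}2\mathbb E\|G\xi/k\|^2$. So (2) and (3) yield

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\gamma Y_t^2+L\gamma^2\Big(4B_t^2+\frac{\mu^3A_t^2}N\Big),\tag{4}$$

$$X_t^2\le\gamma^2\Big(\frac{7B_t^2}\mu+\frac{2\mu^3A_t^2}N\Big).\tag{5}$$

Next we bound the anchor error. Let $E^2=\frac1N\sum_i\mathbb E\|g_{-1}^i-h_0^i\|^2$. Applying Assumption 3.4 to each warm-up step gives

$$E^2\le e^{-\delta T/2}\big(\varsigma_0^2+2LF+\sigma^2/R\big).\tag{6}$$

Since $R\ge Q$, the $R$ anchor steps of one update multiply the root mean square residual by at most $e^{-\delta R/2}\le e^{-\mu}\le1-\mu/2$. By the triangle inequality,

$$A_0\le E+\frac{2\sigma}{\sqrt R},\qquad A_t\le\Big(1-\frac\mu2\Big)A_{t-1}+\frac{2\sigma}{\sqrt R}+LX_{t-1}\quad(t\ge1).$$

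Let $A^2=\sum_{t<J}A_t^2$, and define $B$, $X$ and $Y$ in the same way. Taking Euclidean norms over $t$ gives $\frac\mu2A\le E+2\sigma\sqrt{J/R}+LX$. Square this and insert (5):

$$\mu^3A^2\le12E^2+\frac{48J\sigma^2}R+L^2\gamma^2\big(84B^2+24\mu^3A^2\big).$$

Because $L\gamma\le1/140$, it follows that $\mu^3A^2\le24E^2+96J\sigma^2/R+B^2$. We also have $B^2\le Y^2+J\sigma^2/(NR)$. Summing (4) now gives

$$\gamma Y^2\le F+L\gamma^2\Big(5Y^2+\frac{101J\sigma^2}{NR}+\frac{24E^2}N\Big).$$

Use $5L\gamma\le1/2$, $48L\gamma\le1$ and (6) to obtain

$$\frac{Y^2}J\le\frac{2F}{\gamma J}+\frac{250L\gamma\sigma^2}{NR}+\frac{2LF+e^{-\delta T/2}\varsigma_0^2}J.\tag{7}$$

With the stated γ, the first two terms are $O\big(LF/J+\sigma\sqrt{LF/(NRJ)}\big)$. Part (a) follows from $J\ge T/(24R)$ and $R=O(\frac\mu\delta\ln\frac e\mu)$.

**Part (b).** Condition as before; now $a_i=g^i$. Let $S=\operatorname{span}\{g^1,\dots,g^N\}$, which has dimension at most $k$. The decoded vector $w$ depends on $G$ only through $P_SG$, so Lemma A.2 applies to $w$ itself.

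Set $W^2=2\|\bar g\|^2+\frac{2\eta}{N^2}\sum_i\|g^i\|^2$. By (1) and Lemma A.3,

$$\mathbb E[Gw/k]=\bar g,\qquad\mathbb E\|w\|^2\le kW^2,\qquad\mathbb E\|P_SGw\|^2\le32k^2W^2.$$

The second-order term in Lemma A.2 is thus at most $\frac{35}2L\gamma^2W^2$. Assumptions 3.2 and 3.3 give $\mathbb EW^2\le4Y_t^2+4\sigma^2/(NR)+2\eta\varsigma^2/N$. Hence

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\gamma Y_t^2+70L\gamma^2\Big(Y_t^2+\frac{\sigma^2}{NR}+\frac{\eta\varsigma^2}N\Big).$$

Summing over $t$ and using $140L\gamma\le1$ gives

$$\frac{Y^2}J\le\frac{2F}{\gamma J}+\frac{140L\gamma\sigma^2}{NR}+\frac{\eta\varsigma^2}N.$$

The last term is at most $\mu LF/(\delta T)$, since $\eta\le1/(1+z)$. The other two are bounded as in (7), now with $R=O(\frac\mu\delta\ln(2+z))$. ∎

### A.2. Technical Lemmas

**Lemma A.1.** *We have $\alpha>0$ and $1\le\rho\le1/\delta$. Suppose that $Q\ge\rho+k/(\delta d)$, and let $q=(1-1/Q)^R\le e^{-R/Q}$. Then*

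$$\mathbb E\,\mathsf{Send}(v)=v,\qquad\mathbb E\|\mathsf{Send}(v)-v\|^2\le\frac q{1-q}\|v\|^2.$$

*Proof.* Expanding Assumption 3.4 gives $\mathbb E\|\mathcal C[u]\|^2\le2\alpha-\delta\le\alpha^2/\delta$. Hence $\alpha\ge\delta/2$ and $\rho\le1/\delta$. Jensen's inequality gives $\rho\ge1$.

Consider one step. By homogeneity, we may take $\|r\|=1$. Then $u=Vr$ is uniform on the sphere. Write $\mathcal C[u]=\langle u,\mathcal C[u]\rangle u+c_\perp$, so that

$$V^\top\mathcal C[u]=\langle u,\mathcal C[u]\rangle\, r+V^\top c_\perp.$$

Given $u$ and $\mathcal C[u]$, the restriction of $V$ to $r^\perp$ is a uniformly random isometry into $u^\perp$. So $V^\top c_\perp$ is orthogonal to $r$, is centred, and has second moment $\frac{k-1}{d-1}\|c_\perp\|^2$. Therefore

$$\mathbb Ep=\frac rQ,\qquad\mathbb E\|p\|^2\le\frac{\rho+k/(\delta d)}{Q^2}\le\frac1Q.$$

It follows that $\mathbb E(r-p)=(1-1/Q)r$ and $\mathbb E\|r-p\|^2\le(1-1/Q)\|r\|^2$.

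The final residual $r_R$ thus has mean $qv$ and variance at most $(q-q^2)\|v\|^2$. The output equals $(v-r_R)/(1-q)$, which gives both claims. ∎

**Lemma A.2.** *Let $S$ be a fixed subspace of dimension $m$, with orthogonal projection $P_S$. Let $w\in\mathbb R^k$ be a function of $P_SG$ and of randomness independent of $G$. Then, provided the moments on the right are finite,*

$$\mathbb Ef\Big(x-\frac\gamma kGw\Big)\le f(x)-\frac\gamma k\langle\nabla f(x),\mathbb EGw\rangle+\frac{\gamma^2}{2k^2}\Big(L\,\mathbb E\|P_SGw\|^2+(dM+mL)\,\mathbb E\|w\|^2\Big).$$

*Proof.* Let $Z\sim\mathcal N(0,I_d)$. Gaussian integration by parts is valid for the Lipschitz map $\nabla f$. For any $y$ and $\tau>0$, it gives

$$\frac{d}{d\tau}\mathbb Ef(y+\tau Z)=\mathbb E\langle\nabla f(y+\tau Z),Z\rangle=\tau\,\mathbb E\operatorname{tr}\nabla^2f(y+\tau Z)\le\tau dM.$$

So $\mathbb Ef(y+\tau Z)\le f(y)+\tau^2dM/2$.

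Let $P_\perp=I-P_S$. The vector $P_SZ$ is centred and independent of $P_\perp Z$. Smoothness therefore gives $\mathbb Ef(y+\tau Z)\ge\mathbb Ef(y+\tau P_\perp Z)-\tau^2mL/2$. Combining the two bounds,

$$\mathbb Ef(y+\tau P_\perp Z)\le f(y)+\frac{\tau^2}2(dM+mL).\tag{8}$$

The matrix $P_\perp G$ is independent of the pair $(P_SG,w)$. Given that pair, $-P_\perp Gw$ has the law of $\|w\|P_\perp Z$. Apply (8) with $y=x-\frac\gamma kP_SGw$ and $\tau=\gamma\|w\|/k$. Finally, bound $f(y)$ by smoothness at $x$, and use $\mathbb EP_SGw=\mathbb EGw$. ∎

**Lemma A.3.** *For fixed $a\in\mathbb R^d$, we have $\mathbb E\|GG^\top a\|^2=k(d+k+1)\|a\|^2$. If $P$ is an orthogonal projection and $n\ge\max\{\operatorname{rank}P,k\}$, then*

$$\mathbb E\big[\|PG\|_{\rm op}^2\|G^\top a\|^2\big]\le32nk\|a\|^2.$$

*Proof.* The first identity is the second moment of a Wishart matrix.

A standard Gaussian matrix with both dimensions at most $n$ has operator norm above $2\sqrt n+\tau$ with probability at most $e^{-\tau^2/2}$ (Davidson and Szarek, 2001). Integrating this tail gives $(\mathbb E\|PG\|_{\rm op}^4)^{1/4}\le2\sqrt n+8^{1/4}\le4\sqrt n$. Also $\mathbb E\|G^\top a\|^4=k(k+2)\|a\|^4\le4k^2\|a\|^4$. The Cauchy–Schwarz inequality finishes the proof. ∎

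### A.3. Proof to Lemma 3.7

(i) Let $y$ be the result of applying the mask and top-K to $u$. QSGD keeps zero entries at zero. It rounds the others independently and without bias on a grid of width at most $\|y\|$.

Given $y$, the variable $\langle u,\mathcal C[u]\rangle$ therefore has mean $\|y\|^2$ and variance at most $\|y\|^4/4$. Constant rescaling does not change ρ, so

$$\rho\le\frac54\cdot\frac{\mathbb E\|y\|^4}{(\mathbb E\|y\|^2)^2}.$$

Replacing $u$ by a standard Gaussian vector multiplies $y$ by an independent radius, which can only increase this ratio. Let $W=\|y\|^2$ for the Gaussian input. For a fixed mask, $\|\nabla W\|^2=4W$ almost everywhere. The Gaussian Poincaré inequality then gives $\operatorname{Var}(W\mid\text{mask})\le4\,\mathbb E[W\mid\text{mask}]$.

Write $\mathbb E[W\mid\text{mask}]=\phi(n)$, where $n\sim\mathrm{Bin}(d,p)$ is the size of the mask. Deleting a random one of the $n$ entries lowers $W$ by at most $W/n$ on average. Hence $0\le\phi(n)-\phi(n-1)\le\phi(n)/n\le1$ for $n\ge1$. The Efron–Stein inequality, applied to the mask bits, gives

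$$\operatorname{Var}\phi(n)\le\mathbb E\big[n(\phi(n)-\phi(n-1))^2\big]\le\mathbb E\phi(n).$$

So $\operatorname{Var}W\le5\,\mathbb EW$. Finally,

$$\mathbb EW\ge\mathbb E\min\{K,n\}\ge K\,\mathbb E\big[1-(1-1/K)^n\big]\ge K(1-e^{-pd/K})\ge\tfrac58\min\{K,pd\}.$$

The ratio is thus at most $1+8/\min\{K,pd\}$.

(ii) For $x\ne0$, let $u=x/\|x\|$ and $c=\mathcal C[u]$. Contraction gives $\|c\|^2\le2\langle u,c\rangle-\delta\le\langle u,c\rangle^2/\delta$, and in particular $\langle u,c\rangle>0$.

Set $\tilde{\mathcal C}[x]=\delta\|x\|\,c/\langle u,c\rangle$. Then $\langle u,\tilde{\mathcal C}[u]\rangle=\delta$, so $\rho=1$. Moreover, $\|\tilde{\mathcal C}[x]-x\|^2\le(1-2\delta+\delta)\|x\|^2$. ∎

### A.4. Proof to Theorem 4.1

**The construction.** Let $n=2\lceil8\delta T\rceil$, so that $16\delta T\le n\le18\delta T$. Take orthonormal vectors $u_1,\dots,u_n$, and write $y_j=\langle u_j,x\rangle$.

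For $S\subseteq[n]$, let $z_S=\sum_{j\in S}u_j$. For $S\ne[n]$, let $j(S)=\min([n]\setminus S)$, and let $B_S$ be the closed ball of radius $1/4$ around $z_S$. These balls are disjoint.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Define

$$b_S(x)=\chi(8\|x-z_S\|)\,\langle u_{j(S)},x-z_S\rangle.$$

This function is supported in $B_S$. Its gradient and Hessian are bounded in norm by an absolute constant $C_0$.

Put $\lambda=1/(8C_0+8)$ and $\tau=\lambda/(4\sqrt n)$. Put $r=C_1\sqrt n$, where $C_1\ge2$ is a large absolute constant. Let $\psi(0)=0$ and $\psi'(t)=\min\{1,2(t-\tau)_+\}$. For each parity $P\in\{\text{odd},\text{even}\}$, set

$$H_P(x)=\chi(\|x\|/r)\sum_{j\text{ of parity }P}\psi(y_j)+\lambda\sum_{S:\ j(S)\text{ of parity }P}b_S(x).$$

Split the workers into an odd group and an even group, of sizes $N_P\ge N/3$. A worker in group $P$ holds $f_i=\frac12\|x\|^2-\frac N{N_P}H_P$. Then $f=\frac12\|x\|^2-H_{\rm odd}-H_{\rm even}$.

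Any sum of the terms $\psi(y_j)$ lies in $[0,\sqrt n\|x\|]$. Its gradient is 2-Lipschitz and has norm at most $\sqrt n$. By the product rule, each $f_i$ is $C_2$-smooth for an absolute constant $C_2$. Likewise $\|\nabla H_P\|=O(\sqrt n)$, uniformly in $C_1$. We also have $f(0)=0$ and $f\ge\frac12\|x\|^2-\sqrt n\|x\|-1\ge-n$.

We claim that

$$\|\nabla f(x)\|\ge\lambda/2\quad\text{whenever }\|x\|\ge r\text{ or }y_n\le\tau.\tag{9}$$

There are three cases.

- If $\|x\|\ge r$, then $\|\nabla f(x)\|\ge r-O(\sqrt n)\ge1$ for large $C_1$.
- Suppose that $\|x\|<r$ and that $x$ is at distance at least $1/8$ from every $z_S$. We have $|t-\min\{1,2t_+\}|=\operatorname{dist}(t,\{0,1\})$, and $\psi'(t)$ is within $2\tau$ of $\min\{1,2t_+\}$. So $\|\nabla f(x)\|\ge\frac18-2\tau\sqrt n-\lambda C_0=\lambda/2$.
- Otherwise $\|x\|<r$ and $\|x-z_S\|<1/8$ for some $S$. The condition $y_n\le\tau$ forces $S\ne[n]$. For $j=j(S)$, we get $\langle u_j,\nabla f(x)\rangle=y_j-\psi'(y_j)-\lambda\le\tau-\lambda\le-\lambda/2$.

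For $\ell>0$, replace $f_i(x)$ by $\frac Fnf_i\big(x\sqrt{\ell n/(C_2F)}\big)$. The new functions are $\ell$-smooth, the gap is at most $F$, and squared gradient norms are multiplied by $\ell F/(C_2n)$. We take $\ell=M$ in part (a) and $\ell=L$ in part (b).

It remains to show, in the unscaled problem, that the output meets the condition in (9) with probability at least $1/2$.

**Part (a).** Draw the orthonormal family uniformly at random. By averaging, it suffices to treat deterministic algorithms. Order the at most $NT$ gradient queries by time, breaking ties by worker.

*Step 1: directions are found in order.* Define a *level*, initially 0. It rises from $m<n$ to $m+1$ when a worker with the parity of $m+1$ queries a point in $B_{[m]}$. Call a query or output made at level $m$ *regular* if $\|x\|\ge2r$, or if $|y_j|\le\tau$ for all $j>m$.

Consider a truncated oracle which, at level $m$, keeps only the terms $\psi(y_j)$ with $j\le m$ and the terms $b_S$ with $S\subseteq[m]$. It agrees with the true oracle on regular queries. Its answer depends only on the query and on $u_1,\dots,u_m$, unless the query raises the level.

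In the truncated run, the event that a given query is made at level $m$ is therefore determined by $u_1,\dots,u_m$. On that event, so is the query. Given these vectors, each $u_j$ with $j>m$ is uniform on the unit sphere of their orthogonal complement.

By Chebyshev's inequality and a union bound, some query or the output is irregular with probability at most

$$(NT+1)\,n\cdot\frac{4r^2}{(d-n)\tau^2}.$$

This is at most $1/4$ for large $d$. Outside this event, the true and truncated runs coincide.

*Step 2: each direction costs bits.* Fix one of the at most $2^{\delta dT}$ broadcast sequences, and call it Π. Run the even group alone, with its true oracles and with Π as the broadcasts.

For odd $j$, let $t_j$ be the index of this group's first query that lies in some $B_S$ with $j\in S$. Let $\mathcal E_\Pi$ be the event $t_1<t_3<\dots<t_{n-1}<\infty$.

Suppose the real run is regular and reaches level $n$. Then $\mathcal E_\Pi$ holds for its own broadcast sequence. Indeed, $t_j$ is no later than the query that raises the level to $j+1$. Query $t_{j+2}$ has $y_{j+2}\ge3/4$ and norm below $2r$, so it is made at level at least $j+2$.

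We now bound $\Pr(\mathcal E_\Pi)$. For odd $j$, let $I_j$ consist of all even indices and all odd indices below $j$. Simulate the even group with Π, keeping only those $b_S$ with $S\subseteq I_j$. The simulated queries depend only on $(u_i)_{i\in I_j}$.

On $\mathcal E_\Pi$, the simulation produces the correct queries up to and including query $t_j$. That query lies in a ball $B_S$ with $j\in S\subseteq I_j\cup\{j\}$. So $\mathcal E_\Pi$ implies the following event $\mathcal D_j$: some simulated query, projected onto the orthogonal complement of $(u_i)_{i\in I_j}$, lies within $1/4$ of $u_j$.

The unit vectors within $1/4$ of a fixed point lie in a cap $\{u:\langle u,v\rangle\ge7/8\}$ with $\|v\|=1$. In dimension $d'$, this cap has measure at most $e^{-(7/8)^2d'/2}\le2^{-d'/2}$. Hence, for large $d$,

$$\Pr\big(\mathcal D_j\mid(u_i)_{i\in I_j}\big)\le NT\,2^{-(d-n)/2}\le2^{-d/4}.$$

The earlier events $\mathcal D_1,\dots,\mathcal D_{j-2}$ are determined by $(u_i)_{i\in I_j}$. Multiplying over the $n/2$ odd indices gives $\Pr(\mathcal E_\Pi)\le2^{-dn/8}$.

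By a union bound over Π, the run is regular and reaches level $n$ with probability at most $2^{\delta dT-dn/8}\le2^{-dn/16}\le1/4$. So with probability at least $1/2$, the output is regular at a level below $n$, and (9) applies.

**Part (b).** Build the functions on $\mathbb R^n$ with the standard basis as $u_1,\dots,u_n$. Extend them to $\mathbb R^d$ by ignoring the other coordinates. After scaling, we may take $M=Ln/d\le\delta L$, and $\varsigma_0^2=O(LF/n)$.

Suppose $x$ is supported on $[m]$. Then $\nabla f_i(x)$ is supported on $[m+1]$. It is supported on $[m]$ unless worker $i$ has the parity of $m+1$.

Let $m$ be the largest index that has been nonzero in a broadcast so far, with $m=0$ initially. By induction, all vectors used by any node are supported on $[m+1]$. Those used by the group with the parity of $m$ are supported on $[m]$.

Thus $m$ rises by at most one per iteration. It rises only if the broadcast mask contains coordinate $m+1$, which has conditional probability δ. The final value of $m$ therefore has mean at most $\delta T$.

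The output has $y_n=0$ unless $m\ge n-1$. By Markov's inequality, the latter has probability at most $\delta T/(n-1)\le1/2$. So (9) applies with probability at least $1/2$. ∎
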